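\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathbb T}
\newcommand{\Z}{\mathbb Z}
\newcommand{\im}{\mathrm i}
\newcommand{\cS}{\mathcal S}
\newcommand{\cP}{\mathcal P}
\newcommand{\cPR}{\mathcal P_{\mathbb R}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ima}{\operatorname{Im}}

\title{Frequency Band Edges That Vary over the Functional Domain:\\
Rigidity and Minimax Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data-driven frequency bands for a nonstationary functional time series are usually required to be the same throughout the functional domain. We study bands whose edges are smooth functions of location. The setting is a locally stationary linear process on $[0,1]$ with sub-Gaussian innovations, well separated edges and unrestricted cross-spectra. We first show that edges can move only if the curves are rough: they are constant whenever the square roots of the covariance eigenvalues are summable. We then determine the minimax rate of uniform edge estimation in terms of the series length $T$, the number of observed locations (at least a power of $T$), the jump size (polynomially larger than $T^{-1/3}$), the smoothness $\beta>1$ of the edges and a lower bound on their slope. One estimator attains this rate without knowing the last three quantities or the number of bands. For fully observed curves, fixed jumps and slopes bounded away from zero, the rate is $(\log T/T^3)^{\beta/(2\beta+1)}$ under a condition that excludes phase drift at the edges, and $1/T$ without it. The former is faster than the minimax rate for an edge that is known to be constant.
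\end{abstract}

\noindent\textit{MSC 2020 subject classifications.} 62M15, 62G20, 62R10.\\
\textit{Keywords.} Frequency band estimation, functional time series, local stationarity, minimax rate, adaptive estimation.

\section{Introduction}

Signals recorded at many locations, such as the electroencephalogram (EEG), can be treated as functional time series $X_t(\tau)$, with $t$ denoting time and $\tau$ location. Spectral theory for such series is available in the stationary case \cite{PT} and in the locally stationary case \cite{vDE}. In applications the spectrum is reduced to the power in a few frequency bands, and so the conclusions depend on where the band edges are placed.

Bruce et al.\ \cite{BTHK} proposed to place the edges at the frequencies where the temporal dynamics of the spectrum change. Bagchi and Bruce \cite{BB} carried this idea over to functional time series. Sundararajan and Bruce \cite{SB} treated multivariate series, proved consistency for the number of bands, and tested which components contribute to an edge. In all three papers the edges form one list, common to all locations. Yet the EEG analysis in \cite{BB} returned different bands for two groups of electrodes that had been selected in advance. That paper closes by asking for a version of band analysis that is localized in the functional domain.

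We address this question by letting each edge be an unknown smooth curve $\theta_j(\tau)$. Two issues arise. The first is whether edges can move at all. Theorem~\ref{thm:rigid} shows that they cannot if the curves are smoother than Brownian motion in the mean-square H\"older scale. The second is whether neighbouring locations can be pooled. Nearby channels may be almost identical, and for a common edge infinitely many channels are, in the worst case, no better than one.

The situation is different for an edge with nonzero slope. Different locations then have their edges at different frequencies, and statistics at different frequencies are nearly uncorrelated however strongly the channels are coupled. We quantify this effect up to constants. Suppose that the spectrum jumps by an amount of order $\kappa$, that the edges are $\beta$-H\"older with $\beta>1$ and $|\theta_j'|\ge s$, and that $R\le\infty$ equally spaced locations are observed. Put $n=T\kappa^2/\log T$ and
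\begin{equation}\label{eq:rate}
r=\min\Big\{\frac1n,\ \max\Big[(Rn)^{-\frac{\beta}{\beta+1}},\ (RnT)^{-\frac{\beta}{2\beta+1}},\ (sn)^{-\beta},\ (snT^2)^{-\frac{\beta}{2\beta+1}}\Big]\Big\}.
\end{equation}
We consider sub-Gaussian linear processes with separated edges, with $\kappa\ge T^{\gamma-1/3}$ and $R\ge T^\gamma$ for some $\gamma>0$. Theorems~\ref{thm:upper} and~\ref{thm:lower} show that the minimax uniform error at the observed locations has order $r$ if the jumps are real in the sense of Section~\ref{sec:model}, and order $r+1/T$ in general. The estimator adapts to $\beta$, $s$, $\kappa$ and the number of bands. The lower bounds hold already for Gaussian curves with Brownian regularity, which is the most that a moving edge permits. In the real case a sloped and densely observed edge curve can therefore be estimated faster than a single common edge, and to well within one Fourier frequency if the jump is fixed.

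We know of no earlier rates for location-dependent band edges. For a jump in the spectral density of one stationary series, the rate $1/T$ appears in \cite{Tan}. Pooling for a common break in time is studied in \cite{Bai,HHRW}, and \cite{WHL} gives a Bayesian model for break times that vary over space. The exponents $\beta/(\beta+1)$ and $\beta$ in \eqref{eq:rate} are known from boundary estimation with independent noise, under passive designs \cite{KT} and sequential designs \cite{Kor,CN} respectively. Here the second arises from a fixed design with unrestricted dependence. The main new tools are a concentration bound that does not involve the cross-spectra (Lemma~\ref{lem:conc}) and a Gaussian field for which no better pooling is possible (Appendix~\ref{app:lower}).

Section~\ref{sec:model} sets out the model and the rigidity theorem. Section~\ref{sec:est} presents the statistic, the algorithm and the minimax bounds. Section~\ref{sec:cases} works out special cases, and Section~\ref{sec:disc} discusses limitations. All proofs are in the Appendix.

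\section{Functional Time Series with Local Frequency Bands}\label{sec:model}

\subsection{Notation and Set-up}

Frequencies lie on the circle $\T=\mathbb R/\Z$, and for $\omega\in\T$ we write $|\omega|$ for the distance to $0$. The inner product of the complex space $\ell^2$ is linear in its first argument. A constant $L\ge L_0$ is fixed throughout, where $L_0$ is a sufficiently large absolute constant.

Let $A=(A_i)_{i\ge1}:[0,1]\times\T\times[0,1]\to\ell^2$ be measurable, with $A(u,-\omega,\tau)=\overline{A(u,\omega,\tau)}$. In the manner of \cite{Dah,vDE}, define
\[
X^{(u)}_t(\tau)=\sum_{k\in\Z}\sum_{i\ge1}\xi_{t-k,i}\int_\T A_i(u,\omega,\tau)e^{2\pi\im\omega k}\,d\omega,
\qquad X_t=X_t^{(t/T)} .
\]
The transfer function $A$ may depend on $T$. We observe $X_t(\tau)$ for $1\le t\le T$ at the \emph{sites} $\tau\in\cS$, where $\cS=\{1/R,2/R,\dots,1\}$ if $R<\infty$ and $\cS=[0,1]$ if $R=\infty$.

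\begin{assumption}\label{as:proc}
The $\xi_{t,i}$ are independent real variables with mean $0$, variance $1$ and sub-Gaussian norm at most $L$. The map $u\mapsto A(u,\omega,\tau)$ is twice continuously differentiable, and $\|\partial_u^kA\|\le L$ for $k=0,1,2$.
\end{assumption}

No regularity of $A$ in $\omega$ or $\tau$ is imposed here. Channels may be independent, identical, or coupled with delays and strengths that depend on frequency.

\subsection{Local Bands of the Power Spectrum}

The time-varying spectral density kernel is $f_{u,\omega}(\tau,\sigma)=\langle A(u,\omega,\tau),A(u,\omega,\sigma)\rangle$, and its demeaned version is $g_{u,\omega}=f_{u,\omega}-\int_0^1f_{v,\omega}\,dv$. In \cite{BB} the whole kernel $g_{u,\omega}$ is a step function of $\omega$. We take the edges at $\tau$ to be the jump points of the demeaned autospectrum $g_{u,\omega}(\tau,\tau)$, and we allow smooth variation between them. Jumps make the autocovariances non-summable, so the cumulant conditions of \cite{BB} are not used.

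\begin{assumption}\label{as:band}
There are $p\ge1$ and functions $0=\theta_0<\theta_1(\tau)<\dots<\theta_{p-1}(\tau)<\theta_p=1/2$, with consecutive gaps at least $1/L$, such that the following hold.
\begin{enumerate}[(i)]
\item We have
$\langle A(u,\omega,\tau),A(v,\omega,\tau)\rangle=\bar f_\tau(\omega)+G_\tau(u,v,\omega)$,
where $\bar f_\tau$ is real, even and measurable. Away from the points $\pm\theta_j(\tau)$, $1\le j<p$, the function $G_\tau$ is twice continuously differentiable in $\omega\in\T$, with both derivatives bounded by $L$.
\item For $1\le j<p$, the jump $D_j(u,v,\tau)=G_\tau(u,v,\theta_j(\tau)-)-G_\tau(u,v,\theta_j(\tau)+)$ is bounded by $L\kappa$ and is $L\kappa$-Lipschitz in each argument. For every $\tau$,
\[
\max_uD_j(u,u,\tau)-\min_uD_j(u,u,\tau)\ge\kappa .
\]
\item For $1\le j<p$, the derivatives of $\theta_j$ up to order $\lceil\beta\rceil-1$ are bounded by $L$, and the last one is H\"older with exponent $\beta-\lceil\beta\rceil+1$ and constant $L$. Here $\beta>1$. Moreover $|\theta_j'|\ge s$ on $[0,1]$, where $s\ge0$.
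\end{enumerate}
\end{assumption}

The values $D_j(u,u,\tau)$ are real, and (ii) says that the demeaned autospectrum jumps by order $\kappa$. The stationary part $\bar f_\tau$ needs no smoothness, and nothing is assumed about the cross-spectra.

Let $\cP$ be the class of models satisfying both assumptions. Let $\cPR$ be the subclass with \emph{real jumps}, meaning that $D_j(u,v,\tau)$ is also real for $u\ne v$. This excludes a phase that drifts with time at the edge. Jumps are real if $A$ is real. They are also real in the model
\[
X_t(\tau)=Y_{0,t}(\tau)+\sum_{j=1}^p a_j(t/T,\tau)\,Y_{j,t}(\tau),
\]
where the amplitudes $a_j$ are real, the $Y_j$ are jointly stationary, $Y_j(\tau)$ has a flat spectrum supported on the $j$th band at $\tau$, and the background $Y_0$ is independent of the other terms.

\subsection{Rigidity of the Edges for Smooth Curves}

\begin{thm}\label{thm:rigid}
Let Assumptions~\ref{as:proc} and~\ref{as:band} hold, and let $\lambda_k(u)$ be the eigenvalues of the covariance operator of $X_0^{(u)}$ on $L^2[0,1]$. If $\sum_k\lambda_k(u)^{1/2}<\infty$ for every $u$, then every edge $\theta_j$ is constant. This is the case if, for some $\alpha>1$ and $C<\infty$,
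\begin{equation}\label{eq:incr}
\E\big|X_0^{(u)}(\tau)-X_0^{(u)}(\sigma)\big|^2\le C|\tau-\sigma|^\alpha\quad\text{for all }u,\tau,\sigma .
\end{equation}
\end{thm}

\begin{remark}
The threshold $\alpha=1$ is sharp, since the models constructed for Theorem~\ref{thm:lower} have strictly monotone edges and satisfy \eqref{eq:incr} with $\alpha=1$. The theorem implies that curves in the span of finitely many basis functions cannot carry a moving edge. Its proof is a version of the fact that kernels of nuclear operators are virtually continuous, whereas the indicator of a triangle is not \cite{VZP}.
\end{remark}

\section{Local Band Analysis}\label{sec:est}

\begin{assumption}\label{as:scheme}
An integer $q\ge1$ and numbers $\beta\in(1,q+1]$ and $\gamma\in(0,1/3)$ are fixed. The parameters $\kappa\in[T^{\gamma-1/3},1]$, $s\in[0,1/5]$ and $R\in[T^\gamma,\infty]$ may vary with $T$.
\end{assumption}

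All statements below hold for $T\ge T_0$. The threshold $T_0$ and the positive constants $c,C$ depend only on $L,q,\beta,\gamma$.

The rate \eqref{eq:rate} is the unique solution of
\begin{equation}\label{eq:info}
\mathcal I(r,r^{1/\beta})=1,\qquad
\mathcal I(\epsilon,h)=\max\big\{n\epsilon,\ nhx_\epsilon\min(R\epsilon,sx_\epsilon)\big\},\qquad x_\epsilon=\min(1,T\epsilon).
\end{equation}
To interpret this, raise an edge by $\epsilon$ on an interval of length $h$. The change affects about $1+T\epsilon$ Fourier frequencies at each of about $1+Rh$ sites, but no more than about $1+T\epsilon+Tsh$ distinct frequencies. The theorems say that, in the worst case, each distinct frequency supplies information of order $\kappa^2x_\epsilon^2$, no matter how many sites share it. Since $T\epsilon\ge x_\epsilon$, the rate does not depend on $R$ once $R\ge T$.

\subsection{The Edge Statistic}

For an integer $M\ge1$ let $\Lambda_M(k)=(1-|k|/M)_+$. Its Fourier transform is the Fej\'er kernel $F_M$, which satisfies
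\begin{equation}\label{eq:fejer}
0\le F_M(\omega)\le\min\{M,\,1/(4M|\omega|^2)\},\qquad \int_\T F_M=1 .
\end{equation}
Let $B$ be a large integer depending only on $L$, and put $N=\lfloor T/(B+4)\rfloor$. For $1\le b\le B$ and $M\le N$ define
\begin{align*}
\phi_b(t)&=\frac1N\Big\{\Lambda_N(t-bN)-\frac1B\sum_{b'=1}^B\Lambda_N(t-b'N)\Big\},\\
Z_{b,M}(\omega,\tau)&=2\pi\im\sum_k\Lambda_M(k-2M)e^{-2\pi\im\omega k}\sum_t\phi_b(t)X_{t+k}(\tau)X_t(\tau).
\end{align*}
Only times in $\{1,\dots,T\}$ and lags $M<k<3M$ occur. The contrast $\phi_b$ demeans over time as in \cite{BTHK,BB}. The number of blocks is bounded, however, which allows a frequency resolution $1/M$ of order $1/T$. Near an edge $|Z_{b,M}|$ peaks and $\ima Z_{b,M}$ crosses zero. Both devices are familiar from jump detection \cite{GT,GTZ}.

Put $w_k=\Lambda_M(k-2M)/k$ for $M<k<3M$, and $d_{jb}(k,\tau)=\sum_t\phi_b(t)D_j((t+k)/T,t/T,\tau)$.

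\begin{lemma}\label{lem:mean}
Under Assumptions~\ref{as:proc} and~\ref{as:band}, uniformly in $\omega\in[0,1/2]$,
\[
\E Z_{b,M}(\omega,\tau)=\sum_{j=1}^{p-1}\sum_kw_k\,d_{jb}(k,\tau)\,e^{2\pi\im(\theta_j(\tau)-\omega)k}+O(1/M).
\]
The $j$th term has modulus at most $C\kappa\min\{1,(M|\theta_j(\tau)-\omega|)^{-1}\}$. For every $j$ and $\tau_0$ there is a $b$ such that $\re d_{jb}(k,\tau)$ has constant sign and modulus at least $\kappa/4$ for $0\le k<3N$ and $|\tau-\tau_0|\le1/\log T$.
\end{lemma}

We average the statistic along a trial edge. For a finite set $I\subset\cS$ and a deterministic function $P:I\to\mathbb R$, let
\[
\bar Z_{b,M}(I,P)=\frac1{|I|}\sum_{\tau\in I}Z_{b,M}(P(\tau),\tau),\qquad
\mu_M(I,P)=\frac1T\sup_{\omega}\frac1{|I|}\sum_{\tau\in I}F_M(\omega-P(\tau)).
\]

\begin{lemma}\label{lem:conc}
Under Assumption~\ref{as:proc}, with $\bar Z=\bar Z_{b,M}(I,P)$ and $\mu=\mu_M(I,P)$, for all $y>0$,
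\[
\Pr\big\{|\bar Z-\E\bar Z|>C(\sqrt{\mu y}+\mu y)\big\}\le4e^{-y}.
\]
\end{lemma}

The constants in both lemmas depend only on $L$. The noise level $\mu$ is computed from the trial edge alone. It equals $M/T$ if $P$ is constant, and it has order $M/(T|I|)$ if the values of $P$ are at least $1/M$ apart on $\T$.

\subsection{A Multiscale Algorithm}

The constants $C_0,C_1$ below are chosen in the proof and depend only on $L$ and $q$. Ties are broken by any fixed rule.

\begin{algo}\label{algo}
If $R>T^2$, first thin the sites to a grid $\{i/R':1\le i\le R'\}$ with $T^2/2\le R'\le T^2$, write $R$ for $R'$, and at the end assign to each discarded site the estimate at the nearest retained one.
\begin{enumerate}
\item \emph{Pilot.} Let $M_0=\lceil T^{1/3}\rceil$ and $\zeta(\omega,\tau)=\max_b|Z_{b,M_0}(\omega,\tau)|$ for $\omega\in T^{-2}\Z\cap[0,1/2]$. At each site, split $\{\omega:\zeta(\omega,\tau)>T^{-1/3}\log T\}$ into clusters at the gaps longer than $1/(2L)$. If the number of clusters is zero or differs between sites, return $\hat p=1$. Otherwise call it $\hat p-1$, let $\tilde\theta_j(\tau)$ maximize $\zeta(\cdot,\tau)$ on the $j$th cluster, and put $\hat\kappa=\max_{\omega,\tau}\zeta(\omega,\tau)$. Run Steps 2--4 for each $j$ and each site $\tau_0$.

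\item \emph{Windows.} The window $W_0=\{\tau_0\}$ has one group and width $h_0=0$. Let $J=4q^2$. For each $l\ge1$ with $h_l=J2^l/R\le1/\log T$, let $W_l$ be a fixed run of $J2^l$ consecutive sites containing $\tau_0$, cut into $J$ groups of $2^l$ consecutive sites. Let $\mathcal Q$ be the set of polynomials $\sum_{i=0}^qc_i(\tau-\tau_0)^i$ with $c_i\in T^{-2}\Z\cap[-L-1,L+1]$. A \emph{candidate} for $W_l$ is a $P\in\mathcal Q$ with $|P-\tilde\theta_j|\le1/(24M_1)$ on $W_l$. Here $M_1$ and $M_2$ are the least and greatest elements of the set $\mathcal M$ of powers of two in $[T^{1/3}/\log T,N]$.

\item \emph{Radii.} Put $\nu_M=C_0(\sqrt{\mu_M\log T}+\mu_M\log T)$. For a candidate $P$ and $M\in\mathcal M$ let
\[
\hat\delta_M(P)=\frac{C_1}{\hat\kappa M}\Big[\max_{b,I}\big\{|\ima\bar Z_{b,M}(I,P)|+\nu_M(I,P)\big\}+\frac1M\Big],
\]
where $I$ runs over the groups of $W_l$. Let $\hat M$ be the least $M\in\mathcal M$ with $\hat\delta_M(P)>1/(48M)$, or $M_2$ if there is none. Put $\hat\delta(P)=\min\{\hat\delta_{\hat M}(P),1/(12\hat M)\}$.

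\item \emph{Aggregation.} For each window that has candidates, take one that minimizes $\hat\delta$, and let $\mathcal J_l$ be the closed interval with centre $P(\tau_0)$ and radius $\hat\delta(P)$. Starting from $\tilde\theta_j(\tau_0)$, project successively onto the $\mathcal J_l$ in decreasing order of $l$. The result is $\hat\theta_j(\tau_0)$.
\end{enumerate}
\end{algo}

Step 4 is a variant of the bandwidth selection rules of Lepski \cite{Lep} and of Goldenshluger and Nemirovski \cite{GN}.

\subsection{Asymptotic Properties of the Estimator}

Define the loss to be $\mathcal L=1$ if $\hat p\ne p$. Otherwise let
\[
\mathcal L=\min\Big\{1,\ \max_{1\le j<p}\ \sup_{\tau\in\cS}|\hat\theta_j(\tau)-\theta_j(\tau)|\Big\},
\]
with $\mathcal L=0$ if $\hat p=p=1$.

\begin{thm}\label{thm:upper}
Under Assumption~\ref{as:scheme}, Algorithm~\ref{algo} satisfies
\[
\sup_{\cPR}\Pr(\mathcal L>Cr)\le T^{-2},\qquad
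\sup_{\cP}\Pr\{\mathcal L>C(r+1/T)\}\le T^{-2}.
\]
\end{thm}

\begin{remark}
At a given site, the proof uses the condition $|\theta_j'|\ge s$ only within distance $2/\log T$ of that site. Non-monotone edges are therefore estimated at the stated rate away from their stationary points, and with error $O(1/n)$ at all sites.
\end{remark}

\begin{thm}\label{thm:lower}
Under Assumption~\ref{as:scheme}, every estimator satisfies
\[
\sup_{\cPR}\E\mathcal L\ge cr,\qquad \sup_{\cP}\E\mathcal L\ge c(r+1/T).
\]
Both bounds remain true if the suprema are restricted to Gaussian models with $p=2$ that satisfy \eqref{eq:incr} with $\alpha=1$ and $C=L$.
\end{thm}

Since $r\ge T^{-3/2}$, the two theorems determine the minimax risk.

\begin{cor}\label{cor:minimax}
Under Assumption~\ref{as:scheme}, the minimax value of $\E\mathcal L$ has order $r$ over $\cPR$ and order $r+1/T$ over $\cP$. Algorithm~\ref{algo} attains both rates.
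\end{cor}

\begin{remark}
The term $1/T$ is a limit of identifiability. A slowly drifting phase can be exchanged for a small shift of frequency, an instance of the non-uniqueness of evolutionary spectra noted by Priestley \cite{Pri}. Some condition on the phase is thus necessary for any rate faster than $1/T$.
\end{remark}

\section{Special Cases}\label{sec:cases}

\begin{cor}\label{cor:cases}
Let Assumption~\ref{as:scheme} hold.
\begin{enumerate}[(i)]
\item \emph{Common edges.} Over the models in $\cPR$ (with $s=0$) whose edges are constant, the minimax risk is at least $c/(T\kappa^2)$ for every $R$.
\item \emph{Sloped edges.} If $s>0$ is fixed and $R\ge T$, the minimax risk over $\cPR$ has order
\[
\max\Big\{\Big(\frac{\log T}{T\kappa^2}\Big)^{\beta},\ \Big(\frac{\log T}{T^3\kappa^2}\Big)^{\beta/(2\beta+1)}\Big\}=o\Big(\frac1{T\kappa^2}\Big).
\]
For fixed $\kappa$ this is of order $(\log T/T^3)^{\beta/(2\beta+1)}$, while the minimax risk over $\cP$ has order $1/T$.
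\item \emph{Independent channels.} If $R\le sn$, the minimax risk over the models in $\cPR$ whose $R$ observed channels are independent still has order $r$.
\end{enumerate}
\end{cor}

For example, with $\beta=2$ and fixed jumps, part (ii) gives the rate $T^{-6/5}$ up to a logarithm, against at best $T^{-1}$ for a common edge. For weak jumps the gain does not need real jumps. With $\kappa=T^{-1/4}$ and $\beta=2$ the rate over $\cP$ is $(\log T)^2/T$, against at best $T^{-1/2}$ for a common edge. Part (iii) says that up to $sn$ channels with unknown dependence are as informative, in rate, as the same number of independent channels.

\section{Discussion}\label{sec:disc}

Within the model of Section~\ref{sec:model}, the answer to the localization question depends on the regularity of the curves. If they are smoother than Brownian motion, the edges are common to all locations, as assumed in \cite{BB}. At Brownian regularity and below the edges may move, and Corollary~\ref{cor:minimax} gives the accuracy with which they can be recovered.

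The results have several limits. The domain is an interval, the number of bands is constant on it, and the edges do not move in time. Jumps of order $T^{-1/3}$ or smaller are not covered. The cross-spectra in the lower bound vary with frequency on the scale $1/T$, so faster rates may be possible if the cross-spectra are assumed to be smooth. Finally, Algorithm~\ref{algo} searches a polynomially large set and uses constants that depend on $L$. It establishes attainability, and we have not examined its finite-sample performance.

\appendix
\section{Technical Details}

\subsection{Proof of Theorem~\ref{thm:rigid}}

Fix $u$. The function $A(u,\cdot,\cdot)$ is the kernel of a Hilbert--Schmidt operator between $L^2(\T;\ell^2)$ and $L^2[0,1]$. By Parseval's identity its squared singular values are the $\lambda_k=\lambda_k(u)$. Hence there are orthonormal systems $(\varphi_k)$ and $(\psi_k)$ such that, for almost every $\tau$,
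\[
A(u,\cdot,\tau)=\sum_k\lambda_k^{1/2}\varphi_k(\tau)\psi_k\quad\text{in }L^2(\T;\ell^2).
\]
Because $\sum_k\lambda_k^{1/2}<\infty$, the function $\Psi(\omega)=(\lambda_k^{1/4}\psi_k(\omega))_k$ is square integrable with values in the separable Hilbert space $\ell^2(\ell^2)$. For the same reason $(\lambda_k^{1/4}\varphi_k(\tau))_k\in\ell^2$ for almost every $\tau$. For almost every $\tau$, then, $A(u,\omega,\tau)=\mathcal B_\tau\Psi(\omega)$ for almost every $\omega$, with $\mathcal B_\tau$ a bounded linear map.

By Lebesgue's differentiation theorem there is a null set $\mathcal N_u$, not depending on $\tau$, such that for $\omega\notin\mathcal N_u$,
\[
\frac1\epsilon\int_{|\omega'-\omega|<\epsilon}\|\Psi(\omega')-\Psi(\omega)\|^2\,d\omega'\to0\qquad(\epsilon\to0).
\]
At such $\omega$, and for the $\tau$ above, the left and right local averages of $f_{u,\cdot}(\tau,\tau)$ both converge to $\|\mathcal B_\tau\Psi(\omega)\|^2$.

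By Assumption~\ref{as:band}(ii), for each $\tau$ there are rational $u,v$ such that $f_{u,\cdot}(\tau,\tau)-f_{v,\cdot}(\tau,\tau)$ has different one-sided limits at $\theta_j(\tau)$. Thus, for almost every $\tau$, the point $\theta_j(\tau)$ lies in the null set $\bigcup_{u\in\mathbb Q\cap[0,1]}\mathcal N_u$. If $\theta_j'$ were nonzero somewhere, $\theta_j$ would be a $C^1$ diffeomorphism on an interval, which is a contradiction.

Under \eqref{eq:incr}, projection onto step functions with $m$ equal cells gives $\sum_{k>m}\lambda_k\le Cm^{-\alpha}$ for the decreasingly ordered eigenvalues. Therefore $\lambda_{2m}\le Cm^{-1-\alpha}$, and the square roots are summable when $\alpha>1$.\qed

\subsection{Properties of the Edge Statistic}

\begin{proof}[Proof of Lemma~\ref{lem:mean}]
Put $u=(t+k)/T$ and $v=t/T$. By Parseval's identity,
\[
\E X_{t+k}(\tau)X_t(\tau)=\int_\T\{\bar f_\tau(\omega)+G_\tau(u,v,\omega)\}e^{2\pi\im\omega k}\,d\omega .
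\]
The contribution of $\bar f_\tau$ does not depend on $t$, and it cancels because $\sum_t\phi_b(t)=0$. Since $G_\tau(u,v,-\omega)=\overline{G_\tau(u,v,\omega)}$, two integrations by parts on each band show that the contribution of $G_\tau$ is
\[
\frac1{2\pi\im k}\sum_j\big\{D_j(u,v,\tau)e^{2\pi\im\theta_j(\tau)k}-\overline{D_j(u,v,\tau)}\,e^{-2\pi\im\theta_j(\tau)k}\big\}+O(k^{-2}).
\]
As $\sum_t|\phi_b(t)|\le2$, the remainders contribute $O(1/M)$ to $\E Z_{b,M}$.

We have $|d_{jb}|\le2L\kappa$ and $|d_{jb}(k+1,\tau)-d_{jb}(k,\tau)|\le2L\kappa/T$. Also $1/3\le\sum_kw_k\le1$, and the sequence $(w_k)$, extended by zero, has total variation at most $C/M$. Summation by parts gives
\[
\Big|\sum_kw_kd_{jb}(k,\tau)e^{2\pi\im yk}\Big|\le C\kappa\min\{1,(M|y|)^{-1}\},\qquad y\in\T .
\]
This bounds the $j$th term. It also shows that the conjugate terms are $O(1/M)$, because $\theta_j+\omega\in[1/L,1-1/L]$.

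For the last claim let $\Delta_b=D_j(bN/T,bN/T,\tau_0)$. By the Lipschitz condition, on the stated range,
\[
\Big|d_{jb}(k,\tau)-\Delta_b+\frac1B\sum_{b'}\Delta_{b'}\Big|\le2L\kappa\Big(\frac5B+\frac1{\log T}\Big).
\]
Every point of $[0,1]$ is within $5/B$ of some $bN/T$. Hence the $\Delta_b$ have range at least $\kappa(1-10L/B)$, and one of them differs from their mean by at least half of this. Any $B\ge100L$ therefore suffices.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
The coefficients of $X_t(\tau)$, as a linear form in $\xi$, are the Fourier coefficients of $A(t/T,\omega,\tau)e^{2\pi\im\omega t}$, and they are real. So $\bar Z=\xi^\top Q\xi$, where $Q$ has finite rank and is unitarily equivalent to the integral operator on $L^2(\T;\ell^2)$ with kernel
\[
\frac{2\pi\im}{|I|}\sum_{\tau,k,t}\Lambda_M(k-2M)\phi_b(t)\,e^{2\pi\im\{(\omega-P(\tau))k+(\omega-\omega')t\}}
A\Big(\frac{t+k}T,\omega,\tau\Big)A\Big(\frac tT,\omega',\tau\Big)^* .
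\]
Expanding the even $2$-periodic extension of $A$ in $u$ gives $A(u,\omega,\tau)=\sum_{l\in\Z}A^{[l]}(\omega,\tau)e^{\pi\im lu}$, with $\|A^{[l]}\|\le C/(1+l^2)$ uniformly. Insert this for both factors, and put $\omega_l=\omega+l/(2T)$ and $\omega'_{l'}=\omega'+l'/(2T)$. For fixed $l,l',\tau$ the sums over $t$ and $k$ separate. The first has modulus at most $2F_N(\omega_l-\omega'_{l'})/N$, and the second has modulus $F_M(\omega_l-P(\tau))$. At each point $(\omega,\omega')$, the $(l,l')$ term of the kernel therefore has Hilbert--Schmidt norm at most
\[
\frac{C}{(1+l^2)(1+l'^2)}\,\frac{F_N(\omega_l-\omega'_{l'})}{N}\,\bar F(\omega_l),\qquad
\bar F(\omega)=\frac1{|I|}\sum_{\tau\in I}F_M(\omega-P(\tau)).
\]
By \eqref{eq:fejer}, $\|F_N\|_1=1$, $\|F_N\|_2^2\le N$ and $\|\bar F\|_2^2\le\|\bar F\|_\infty=T\mu$. Integrating the square of the bound, and using Young's inequality for the operator norm, we obtain after summing over $l,l'$
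\[
\|Q\|_{\rm HS}\le C\sqrt\mu,\qquad \|Q\|_{\rm op}\le C\mu .
\]
The Hanson--Wright inequality \cite[Theorem 1.1]{RV} states that a real quadratic form in finitely many independent centred variables with sub-Gaussian norms at most $L$ deviates from its mean by more than $CL^2(\|Q\|_{\rm HS}\sqrt y+\|Q\|_{\rm op}y)$ with probability at most $2e^{-y}$. Apply it to the entrywise real and imaginary parts of finite sections of $Q$, whose norms do not exceed those of $Q$. The truncated forms converge to $\bar Z$ in $L^1$, which proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Put $\iota=0$ for a model in $\cPR$ and $\iota=1/T$ otherwise. We have $T^{-3/2}\le r\le1/n$, and Assumption~\ref{as:scheme} gives
\[
1/M_1=o(\kappa),\qquad M_1=o(M_0),\qquad M_1=o(n).
\]
Thinning does not change $r$, and the final extension adds an error of at most $2L/T^2$. So we may assume $R\le T^2$; the proof does not need $R$ to be an integer.

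The number of choices of $\tau_0,l,I,b,M$ and $P\in\mathcal Q$, together with the number of pilot statistics, is at most a power of $T$ depending only on $q$. By Lemma~\ref{lem:conc}, if $C_0$ is large enough, then with probability at least $1-T^{-2}$ we have $|\bar Z-\E\bar Z|\le\nu_M$ for all of them. We work on this event.

\medskip\noindent\emph{Step 1: the pilot.}
For a single site $\mu_{M_0}=M_0/T$. By Lemma~\ref{lem:mean},
\[
\zeta(\omega,\tau)\le C\kappa\sum_j\min\{1,(M_0|\omega-\theta_j(\tau)|)^{-1}\}+CT^{-1/3}\sqrt{\log T}.
\]
At the grid point nearest to $\theta_j(\tau)$, the last part of that lemma gives $\zeta\ge\kappa/12-o(\kappa)\ge\kappa/13$, which exceeds the threshold. By the display, all points above the threshold are within $C/\log T$ of an edge. Hence there is exactly one cluster for each edge, and $\hat p=p$. Assume $p\ge2$. Applying the display at the maximizers gives
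\begin{equation}\label{eq:pilot}
|\tilde\theta_j(\tau)-\theta_j(\tau)|\le C/M_0=o(1/M_1),\qquad \kappa/13\le\hat\kappa\le C\kappa .
\end{equation}

\medskip\noindent\emph{Step 2: the radius bounds the error.}
Fix $j$, $\tau_0$, $l$ and a candidate $P$, and let $\delta=\max_{W_l}|P-\theta_j|$. We show that
\begin{equation}\label{eq:sound}
\delta\le\hat\delta(P)+C(h_l^\beta+\iota).
\end{equation}
By \eqref{eq:pilot}, $\delta\le1/(12M_1)$, so on $W_l$ the other edges are at least $1/(2L)$ away from $P$. Since $D_j(v,v,\tau)$ is real, $|\ima d_{jb}(k,\tau)|\le2L\kappa k\iota$. Lemma~\ref{lem:mean} then gives, for $\tau\in W_l$ and $M\in\mathcal M$,
\begin{equation}\label{eq:sine}
\ima\E Z_{b,M}(P(\tau),\tau)=\sum_kw_k\re d_{jb}(k,\tau)\sin\{2\pi k(\theta_j-P)(\tau)\}+O(1/M+\kappa M\iota).
\end{equation}

Suppose that $\delta\ge6Lh_l^\beta$. We claim that on some group $\theta_j-P$ has constant sign and modulus at least $\delta/4$. This is trivial for $l=0$. For $l\ge1$ let $P^*$ be the Taylor polynomial of $\theta_j$ at $\tau_0$ of degree $\lceil\beta\rceil-1$, so that $|P^*-\theta_j|\le Lh_l^\beta\le\delta/6$ on $W_l$. Enclose $W_l$ in an interval made of $J$ equal pieces, each containing one group. By Markov's inequality for polynomials, the oscillation of $P-P^*$ on a piece is at most $2q^2/J=1/2$ times its maximum modulus on the interval. That maximum is at least $5\delta/6$. On the piece where it is attained, $P-P^*$ has constant sign and modulus at least $5\delta/12$, and the claim follows.

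If in addition $\delta\le1/(12M)$, the arguments of the sines in \eqref{eq:sine} lie in $[-\pi/2,\pi/2]$. On the group $I$ just found, the sines have one sign and modulus at least $M\delta$. For the block $b$ of Lemma~\ref{lem:mean} we obtain
\[
|\ima\E\bar Z_{b,M}(I,P)|\ge\kappa M\delta/12-C/M-C\kappa M\iota .
\]
The left side is at most $|\ima\bar Z_{b,M}(I,P)|+\nu_M(I,P)$. Using \eqref{eq:pilot}, choosing $C_1$ large enough, and including the case $\delta<6Lh_l^\beta$, we conclude that
\begin{equation}\label{eq:key}
\delta\le\frac1{12M}\quad\Longrightarrow\quad\delta\le\hat\delta_M(P)+C(h_l^\beta+\iota).
\end{equation}
If $\delta\le1/(12\hat M)$, then \eqref{eq:key} with $M=\hat M$ gives \eqref{eq:sound}. Otherwise some $M\in\mathcal M$ with $M<\hat M$ satisfies $1/(24M)<\delta\le1/(12M)$. For this $M$ we have $\hat\delta_M(P)\le1/(48M)<\delta/2$. Then \eqref{eq:key} gives $\delta\le C(h_l^\beta+\iota)$, and \eqref{eq:sound} holds again.

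\medskip\noindent\emph{Step 3: a good candidate.}
Let $H\ge2J$ be a constant to be fixed in Step 4. In Steps 3 and 4, only constants with subscript $H$ depend on it. We find $\epsilon\le C_Hr$, a window with $h_l^\beta\le C_Hr$, and a candidate $P$ such that
\begin{equation}\label{eq:good}
\delta\le C_H\epsilon,\qquad
\mu_M(I,P)\log T\le C\kappa^2x_\epsilon^2/H
\end{equation}
for all groups $I$ and all $M\in\mathcal M$ with $M\le1/\epsilon$. In both cases below, $P$ is the Taylor polynomial $P^*$ with its coefficients rounded to $T^{-2}\Z$. It is a candidate by \eqref{eq:pilot}, because $\delta\le C_H/n=o(1/M_1)$. Let $c_H\in(0,1)$ be a small constant.

If $r\ge c_H/n$, take $l=0$ and $\epsilon=H/n$. Then $\delta\le T^{-2}$, $x_\epsilon=1$ and $\mu_M\log T=\kappa^2M/n\le\kappa^2/H$.

If $r<c_H/n$, take $\epsilon=r$ and put $h=r^{1/\beta}$. By \eqref{eq:info},
\begin{equation}\label{eq:two}
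\frac1{Rnh}\le rx_r,\qquad \frac1{snh}\le x_r^2 .
\end{equation}
In particular $Rh\ge1$ and $s\ge1/(nh)\ge1/n$. Since also $h\le n^{-1/\beta}$, there is a window with $Hh\le h_l\le2Hh$. On it $\delta\le Lh_l^\beta+CT^{-2}\le C_Hr$. On its convex hull,
\[
|P'-\theta_j'|\le Lh_l^{\beta-1}+CT^{-2}\le L(2H)^{\beta-1}nrs+CT^{-2}\le s/2,
\]
if $c_H$ is small enough. Here we used $h^{\beta-1}=r/h\le nrs$. The values of $P$ on $W_l$ thus lie in $(0,1/2)$ and are at least $s/(2R)$ apart. By \eqref{eq:fejer}, $\sum_{\tau\in I}F_M(\omega-P(\tau))\le C(M+R/s)$. Since $|I|=Rh_l/J$,
\[
\mu_M\log T\le\frac{C\kappa^2}{H}\Big(\frac M{Rnh}+\frac1{snh}\Big).
\]
Now \eqref{eq:good} follows from \eqref{eq:two} and $Mr\le x_r$.

\medskip\noindent\emph{Step 4: its radius is small.}
By \eqref{eq:sine}, $|\ima\E\bar Z_{b,M}|\le C\kappa M(\delta+\iota)+C/M$. Together with \eqref{eq:pilot} and \eqref{eq:good}, this gives for $M\le1/\epsilon$
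\begin{equation}\label{eq:rad}
\hat\delta_M(P)\le C_H(\epsilon+\iota)+\frac C{\kappa M^2}+\frac{Cx_\epsilon}{\sqrt H\,M}.
\end{equation}
Fix $H$ so that the last term is at most $1/(200M)$. The middle term is $o(1/M)$. Hence there is $c'_H\le1$ such that $\hat\delta_M(P)\le1/(48M)$ whenever $M\le c'_H/(\epsilon+\iota)$.

If $\hat M>c'_H/(\epsilon+\iota)$, then $\hat\delta(P)\le1/(12\hat M)\le C_H(r+\iota)$. Otherwise the stopping criterion is not met at $\hat M$, so $\hat M=M_2\ge cT$. Then \eqref{eq:rad}, $x_\epsilon\le T\epsilon$ and $1/(\kappa T^2)\le r$ give the same bound.

\medskip\noindent\emph{Step 5: aggregation.}
Let $l^*$ be the window of Step 3. By \eqref{eq:sound}, each $\mathcal J_l$ with $l\le l^*$ contains a point within $C(r+\iota)$ of $\theta_j(\tau_0)$. By Step 4, $\mathcal J_{l^*}$ has length at most $C(r+\iota)$. The error is therefore at most $C(r+\iota)$ after the projection onto $\mathcal J_{l^*}$. The projection of a point onto an interval lies between that point and any given point of the interval. So the remaining projections preserve this bound.\qed

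\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

In Steps 1--4 the constants $C$ are absolute.

\medskip\noindent\emph{Step 1: the edges.}
Fix a $C^\infty$ function $\psi$ supported in $(-1,1)$ with $0\le\psi\le\psi(0)=1$. For a small constant $\varrho\in(0,1)$ let
\[
h=\varrho r^{1/\beta},\qquad\epsilon=\varrho h^\beta,\qquad x=x_\epsilon,\qquad s'=s+\|\psi'\|_\infty\epsilon/h .
\]
Since $n^{-\beta}\le r\le1/n$ and $n\le T/\log T$, we have $1/T\le h\le n^{-1/\beta}$. Choose sites $\tau_1,\dots,\tau_m$ more than $2h$ apart, with $m\ge\min(R,1/h)/4$. Then $\log m\ge c\log T$, with $c$ independent of $\varrho$. Define
\[
\vartheta_0(\tau)=\tfrac14+s'(\tau-\tfrac12),\qquad
\vartheta_i(\tau)=\vartheta_0(\tau)+\epsilon\psi\{(\tau-\tau_i)/h\},\quad1\le i\le m .
\]
For small $\varrho$ these functions take values in $[1/8,3/8]$, have slopes in $[s,1]$, and satisfy Assumption~\ref{as:band}(iii). Any two of them differ by $\epsilon$ at some site. Put $\chi_i(\omega,\tau)=1\{|\omega|<\vartheta_i(\tau)\}$ and $y_i=\chi_i-\chi_0$.

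\medskip\noindent\emph{Step 2: spatial profiles.}
Let $V(\omega)=\sum_k\varphi(k/T)e^{2\pi\im\omega k}$, where $\varphi$ is a fixed even $C^\infty$ function, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. By Poisson summation,
\[
(1+T|\omega|)\{|V(\omega)|+|V'(\omega)|/T\}\le U(\omega):=CT(1+T|\omega|)^{-2}.
\]
Let $\omega_l=l/(4T)$ for $0\le l<4T$. Then $\int U\le C$ and $T^{-1}\sum_lU(\omega-\omega_l)\le C$. For $1\le i\le m$ and $\tau\in\cS$ define
\[
S_i=\bigcup_{\sigma\in\cS,\ |\sigma-\tau_i|<h}\pm[\vartheta_0(\sigma),\vartheta_0(\sigma)+\epsilon],\qquad
\eta_{il}=\frac{x}{1+T\operatorname{dist}(\omega_l,S_i)},\qquad
z_{il}(\tau)=\frac{\{V*y_i(\cdot,\tau)\}(\omega_l)}{\eta_{il}} .
\]
Put $z_{0l}=1$ and $\mathbf z_l=(z_{0l},\dots,z_{ml})^\top$. If $R<\infty$, extend $\mathbf z_l$ to $[0,1]$ by linear interpolation, keeping it constant on $[0,1/R]$. We claim that
\begin{equation}\label{eq:prof}
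\|\mathbf z_l(\tau)\|\le C,\qquad \frac1T\sum_l\|\mathbf z_l(\tau)-\mathbf z_l(\sigma)\|^2\le C|\tau-\sigma| .
\end{equation}
Interpolation preserves these bounds up to a constant, so let $\tau,\sigma$ be sites. At each site at most one $i\ge1$ contributes, so it suffices to treat one $i$.

If $|y|\le1$ and $y$ is supported in $S_i$, then
\[
|V*y|(\omega_l)/\eta_{il}\le(U*|y|)(\omega_l)/x,\qquad
U*|y|\le C\min(1,T\|y\|_1),\qquad
\frac1T\sum_l(U*|y|)(\omega_l)\le C\|y\|_1 .
\]
Taking $y=y_i(\cdot,\tau)$ gives the first bound in \eqref{eq:prof}. For $y=y_i(\cdot,\tau)-y_i(\cdot,\sigma)$ we have $\|y\|_1\le C\min(\epsilon,|\tau-\sigma|)$, so the second expression in \eqref{eq:prof} is at most $C\min(\epsilon,|\tau-\sigma|)/x$. This is enough if $T\epsilon\ge1$ or $|\tau-\sigma|\ge1/T$.

In the remaining case we may assume $|\tau-\tau_i|<h$, so that $\pm\vartheta_0(\tau)\in S_i$. For $\tau'$ between $\tau$ and $\sigma$, differentiate
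\[
\{V*y_i(\cdot,\tau')\}(\omega)=\sum_\pm\int_0^{\epsilon\psi\{(\tau'-\tau_i)/h\}}V\big(\omega\pm\{\vartheta_0(\tau')+v\}\big)\,dv
\]
in $\tau'$. The arguments of $V$ are within $2/T$ of $\omega\pm\vartheta_0(\tau)$, and $\epsilon/h\le T\epsilon=x$. It follows that $|z_{il}(\tau)-z_{il}(\sigma)|\le C|\tau-\sigma|\sum_\pm U(\omega_l\pm\vartheta_0(\tau))$. The second expression in \eqref{eq:prof} is then at most $CT|\tau-\sigma|^2\le C|\tau-\sigma|$, which proves the claim.

\medskip\noindent\emph{Step 3: the models.}
Form the finite real vector with coordinates
\[
1,\quad\chi_0(\omega,\tau),\quad y_1(\omega,\tau),\dots,y_m(\omega,\tau),\quad
\{U(\omega-\omega_l)/(4T)\}^{1/2}\,\mathbf z_l(\tau)\quad(0\le l<4T).
\]
By \eqref{eq:prof} its squared norm is at most $c_0-1$, for an absolute constant $c_0$. Append a positive coordinate that makes the squared norm equal to $c_0$, and call the result $\Phi(\omega,\tau)$. The appended coordinate is at least $1$ and is therefore a Lipschitz function of the others. Hence
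\begin{equation}\label{eq:brown}
\int_\T\|\Phi(\omega,\tau)-\Phi(\omega,\sigma)\|^2\,d\omega\le C|\tau-\sigma| .
\end{equation}
For $0\le i\le m$ define
\[
\Gamma_i(\omega;\tau,\sigma)=\Phi(\omega,\tau)^\top\Phi(\omega,\sigma)+\frac\kappa2\{\chi_i(\omega,\tau)+\chi_i(\omega,\sigma)\}
=\Phi(\omega,\tau)^\top K_i\,\Phi(\omega,\sigma).
\]
Here $K_i$ is the identity matrix with additional symmetric entries $\kappa/2$ linking the first coordinate to $\chi_0$ and, if $i\ge1$, to $y_i$. Thus $\|K_i-\mathrm{Id}\|\le\kappa/\sqrt2$ and $K_i$ is positive definite. It acts as the identity on the coordinates containing the $\mathbf z_l$. In the order of positive semidefinite kernels we therefore have
\begin{equation}\label{eq:dom}
\Gamma_0(\omega;\tau,\sigma)\succeq\frac1{4T}\sum_lU(\omega-\omega_l)\,\mathbf z_l(\tau)^\top\mathbf z_l(\sigma).
\end{equation}
Changing the sign of $\omega$ only permutes the blocks indexed by $l$, so $\Gamma_i$ is even in $\omega$.

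Model $i$ has Gaussian innovations and $A(u,\omega,\tau)=(1+u)K_i^{1/2}\Phi(|\omega|,\tau)$. Then
\[
\langle A(u,\omega,\tau),A(v,\omega,\tau)\rangle=(1+u)(1+v)\{c_0+\kappa\chi_i(\omega,\tau)\}.
\]
So the model belongs to $\cPR$, with $p=2$, edge $\vartheta_i$ and jump $\kappa(1+u)(1+v)$. By \eqref{eq:brown} it satisfies \eqref{eq:incr} with $\alpha=1$ and an absolute constant.

\medskip\noindent\emph{Step 4: the divergence.}
Let $\mathbb P_i$ be the law of the data in model $i$. Divide $X_t$ by $1+t/T$. The covariance at lag $k$, $|k|<T$, becomes $\Sigma_i(k;\tau,\sigma)=\int\Gamma_i(\omega;\tau,\sigma)\cos(2\pi\omega k)\,d\omega$.

Let $e_0,\dots,e_m$ be the standard basis of $\mathbb R^{m+1}$. Put $\Xi_{0l}=\mathrm{Id}$ and $\Xi_{il}=\mathrm{Id}+\frac12\kappa\eta_{il}(e_0e_i^\top+e_ie_0^\top)$ for $i\ge1$. With independent $N(0,\Xi_{il})$ vectors $\mathbf g_l,\mathbf g_l'$, consider the field
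\[
Y_t(\tau)=(4T)^{-1/2}\sum_l\mathbf z_l(\tau)^\top\{\mathbf g_l\cos(2\pi\omega_lt)+\mathbf g_l'\sin(2\pi\omega_lt)\},
\]
and call its covariance $\Omega_i$.

The function $V*y_i$ is a trigonometric polynomial of degree at most $2T$. Its Fourier coefficients of order at most $T$ are those of $y_i$, and the grid $(\omega_l)$ computes them exactly. Hence, at the sites,
\[
\Sigma_i-\Sigma_0=\frac1{4T}\sum_l\frac{\kappa\eta_{il}}2\{z_{il}(\tau)+z_{il}(\sigma)\}\cos(2\pi\omega_lk)=\Omega_i-\Omega_0 .
\]
Moreover $\int V(\omega-\omega_l)\cos(2\pi\omega k)\,d\omega=\cos(2\pi\omega_lk)$ for $|k|<T$, so
\[
\Sigma_0-\Omega_0=\int_\T\Big\{\Gamma_0(\omega;\tau,\sigma)-\frac1{4T}\sum_lV(\omega-\omega_l)\,\mathbf z_l(\tau)^\top\mathbf z_l(\sigma)\Big\}\cos(2\pi\omega k)\,d\omega .
\]
By \eqref{eq:dom} and $V\le U$, this is a covariance. In model $i$, the rescaled data are thus distributed as $Y$ plus an independent Gaussian field whose law does not depend on $i$. This includes the case $R=\infty$. The data processing inequality gives
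\[
\mathrm{KL}(\mathbb P_i,\mathbb P_0)\le2\sum_l\mathrm{KL}\{N(0,\Xi_{il}),N(0,\mathrm{Id})\}
=-\sum_l\log(1-\kappa^2\eta_{il}^2/4)\le\kappa^2\sum_l\eta_{il}^2 .
\]
If $S_i$ is covered by $k$ intervals of length $a$, then $\sum_l\eta_{il}^2\le Cx^2k(1+Ta)$. It is covered by at most $2(1+2Rh)$ intervals of length $\epsilon$, and also by two intervals of length $2s'h+\epsilon\le2sh+C\epsilon$. Using $x(1+T\epsilon)\le2T\epsilon$ and $T\kappa^2=n\log T$, we obtain
\begin{equation}\label{eq:KL}
\mathrm{KL}(\mathbb P_i,\mathbb P_0)\le C\kappa^2x^2\big[1+T\epsilon+h\min\{R(1+T\epsilon),Ts\}\big]
\le C\,\mathcal I(\epsilon,h)\log T\le C\varrho\log T .
\end{equation}
The last step uses \eqref{eq:info}, $\epsilon\le\varrho r$ and $h=\varrho r^{1/\beta}$.

\medskip\noindent\emph{Step 5: the bound $cr$.}
We use the following case of \cite[Theorem 2.5]{Tsy}. If $m\ge2$, the $m+1$ parameters are pairwise at least $\epsilon$ apart, and $\max_i\mathrm{KL}(\mathbb P_i,\mathbb P_0)\le(\log m)/10$, then under some $\mathbb P_i$ any given estimator errs by at least $\epsilon/2$ with probability at least an absolute positive constant. By \eqref{eq:KL} this applies for small $\varrho$. Since $\epsilon=\varrho^{1+\beta}r$, the first bound follows.

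\medskip\noindent\emph{Step 6: the bound $c/T$ over $\cP$.}
Let $\vartheta(\tau)=\frac14+s(\tau-\frac12)$, and take the scalar transfer function
\begin{equation}\label{eq:scalar}
A(u,\omega,\tau)=(1+u)\big[1+\kappa1\{|\omega|<\vartheta(\tau)\}\big]^{1/2}.
\end{equation}
Let $\rho$ be a fixed smooth odd function on $\T$ that equals $1$ on $[1/10,2/5]$. For a small absolute constant $c$, the map $\Upsilon(\omega)=\omega-c\rho(\omega)/T$ is a diffeomorphism of $\T$. Define
\[
\tilde A(u,\omega,\tau)=\Upsilon'(\omega)^{1/2}e^{-2\pi\im c\rho(\omega)u}A(u,\Upsilon(\omega),\tau).
\]
With Gaussian innovations, both models belong to $\cP$ and satisfy \eqref{eq:incr} with $\alpha=1$. The second has edge $\vartheta+c/T$ and jump $\kappa(1+u)(1+v)e^{-2\pi\im c(u-v)}$. Since
\[
\tilde A(t/T,\omega,\tau)e^{2\pi\im\omega t}=\Upsilon'(\omega)^{1/2}A(t/T,\Upsilon(\omega),\tau)e^{2\pi\im\Upsilon(\omega)t},
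\]
a change of variables shows that the two models have the same covariances, and hence the same law. Every estimator has risk at least $c/(2T)$ in one of them. Together with $\cPR\subset\cP$, this proves the second bound.\qed

\subsection{Proof of Corollary~\ref{cor:cases}}

Consider one Gaussian channel with transfer function \eqref{eq:scalar}, divided by $1+t/T$. Its covariance matrix has eigenvalues in $[1,2]$. Moving the edge by at most $\epsilon$ changes the entries at lag $k$ by at most $2\kappa\min(\epsilon,1/|k|)$. The Kullback--Leibler divergence is at most a constant times the squared Frobenius norm of this change, and hence at most $CT\kappa^2\epsilon x_\epsilon$.

For (i), use \eqref{eq:scalar} with the constant edges $1/4$ and $1/4+c/(T\kappa^2)$. All channels coincide, so the divergence is bounded, and the two-point bound \cite[Theorem 2.2]{Tsy} applies.

For (ii), the terms of \eqref{eq:rate} that contain $R$ can be dropped because $R\ge T$. As $n\le T$ and $\beta>1$, the other two terms in the maximum are $O(n^{-3\beta/(2\beta+1)})=o(1/(n\log T))$. For fixed $\kappa$ the last term dominates and is $o(1/T)$. Now apply Corollary~\ref{cor:minimax}.

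For (iii), use the edges $\vartheta_i$ of Appendix~\ref{app:lower} in \eqref{eq:scalar}, with a separate coordinate of $\xi$ for each cell $((k-1)/R,k/R]$. The channels are independent, so the divergence is at most $C(1+Rh)n\epsilon x_\epsilon\log T$. Since $R\le sn$ and $n\epsilon\le x_\epsilon$, we have $R\epsilon\le sx_\epsilon$. The divergence is therefore at most $C\,\mathcal I(\epsilon,h)\log T$, and Step 5 applies unchanged. The upper bound follows from Theorem~\ref{thm:upper}.\qed

\end{document}
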